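# On the Match Tracking Anomaly of ARTMAP: Exact Binary Thresholds and a Zero–One Law for Separated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartfai (1995) showed that the *match tracking anomaly* (*MTA*) of the binary ARTMAP network can arise on certain non-contradictory training sequences when targets arrive before inputs. This article strengthens that theorem in two ways. We assume fast learning and complement coding, that ties go to the oldest node, and that uncommitted nodes are tried last.

For binary targets of norm $M$ that always arrive first, the *MTA* can arise *if and only if* the ART$_b$ vigilance satisfies $\rho_b\le 1-2/M$. We also find, at each vigilance level, the exact threshold for the kind of anomaly that depends on the choice parameter.

Our main result shows that in Fuzzy ARTMAP the anomaly needs no specially constructed sequence. Suppose that the inputs are separated, so that each has its own ART$_a$ category, and that the targets are drawn independently from a bounded density that is locally bounded below on a connected open set and zero elsewhere. Unless $\rho_b=1$ or one category can hold the whole set, the number of pairs that remain anomalous for ever under target-first presentation tends to infinity with the size of the training set, with probability one. This holds in every dimension and for every positive choice parameter.

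**Keywords:** Match tracking, ARTMAP, Fuzzy ARTMAP, Adaptive resonance theory, Choice parameter, Zero–one law.

## 1 Introduction

An ARTMAP network (Carpenter et al., 1991a) clusters its inputs in one module, ART$_a$, clusters its targets in another, ART$_b$, and learns links between the two sets of categories. A wrong prediction is repaired by *match tracking*, which demands a better match for the input. If the match is already perfect, no repair is possible. This is the *match tracking anomaly*, or *MTA*.

Bartfai (1995) proved that complement coding and non-contradictory data do not rule out the anomaly when targets are presented before inputs. His proof constructs two training sequences. One does not depend on the ART$_b$ choice parameter $\beta$. The other needs $\beta$ to exceed a bound that is at least $1/(M-2)$, where $M$ is the norm of the targets. He also proved that input-first timing is safe, and that $\rho_b=1$ is safe. He suggested that the true limit for $\beta$ might be lower, and conjectured that the anomaly exists in Fuzzy ARTMAP (Carpenter et al., 1992).

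Related theory deals with the learning of many-to-one maps (Georgiopoulos et al., 1994), the stabilisation of weights on a fixed list (Carpenter et al., 1991b; Huang et al., 1995), and the geometry of category choice (Georgiopoulos et al., 1996; Anagnostopoulos and Georgiopoulos, 2002). Other work removes match tracking (Marriott and Harrison, 1994) or alters it to admit inconsistent cases (Carpenter and Markuzon, 1998); see Brito da Silva et al. (2019) for a survey. Clustering the target first remains the practice in hierarchical versions of the network (Melton et al., 2025). To our knowledge, Bartfai's theorems are still the strongest results on when the anomaly occurs.

In this article, under the conventions of section 2, we first determine exactly when binary targets, always presented first, *can* cause the anomaly. With $q=\lfloor(1-\rho_b)M\rfloor$, the condition is $q\ge2$, whatever the value of $\beta$. The $\beta$-dependent kind can arise exactly when $\beta(q-1)>M-q$.

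We then show that in Fuzzy ARTMAP the anomaly *must* arise on random data. As in Bartfai's $\beta$-dependent construction, we take the ART$_a$ vigilance high enough to give each input its own category. The targets, however, are independent samples from any bounded density that is locally bounded below on a connected open domain, such as the uniform density on the unit cube. Outside two trivial ranges of $\rho_b$, the number of permanently anomalous pairs tends to infinity almost surely. This proves Bartfai's conjecture with "almost every sufficiently long sequence" in place of "some sequence". It also shows that a small choice parameter does not prevent the anomaly.

Section 2 describes the network and section 3 the anomaly. Sections 4.1 and 4.2 contain the binary thresholds. Section 4.3 contains the main theorem, which section 4.4 carries back to the binary network. Section 5 discusses the hypotheses, and section 6 concludes.

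## 2 The ARTMAP network

We describe the fuzzy module, of which the binary module is the restriction to binary patterns. Symbols without a module subscript refer to ART$_b$.

A pattern $\mathbf x\in[0,1]^M$ is presented in complement coding, $\mathbf X=(\mathbf x,\mathbf 1-\mathbf x)$. A category $j$ with prototype $\mathbf z_j$ has activation
$$T_j=\frac{|\mathbf X\wedge\mathbf z_j|}{\beta+|\mathbf z_j|},$$
and it *accepts* the pattern if $|\mathbf X\wedge\mathbf z_j|\ge\rho M$. Here $\wedge$ is the componentwise minimum, $|\cdot|$ is the $\ell_1$ norm, $\beta>0$ and $0<\rho\le1$.

The accepting category of highest activation *wins*, and its prototype becomes $\mathbf X\wedge\mathbf z_j$ (fast learning). Ties go to the oldest category. A new category, with prototype $\mathbf X$, is created only if no existing one accepts, and we then call $\mathbf x$ its *seed*. These are the conventions of Bartfai's experiments. Training starts with no categories.

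We use the geometric picture of Carpenter et al. (1991b). Category $j$ is represented by the smallest closed axis-parallel box $R_j$ containing the patterns it has learned. Its *size* $s_j$ is the sum of the side lengths, and $d_j(\mathbf x)$ is the $\ell_1$ distance from $\mathbf x$ to $R_j$. Then $|\mathbf z_j|=M-s_j$ and $|\mathbf X\wedge\mathbf z_j|=M-s_j-d_j(\mathbf x)$. Put
$$r=(1-\rho)M,\qquad B=\beta+M .$$
Category $j$ accepts $\mathbf x$ when $s_j+d_j(\mathbf x)\le r$, and learning increases its size by $d_j(\mathbf x)$. The winner minimises the *cost*
$$c_j(\mathbf x)=1-T_j=\frac{\beta+d_j(\mathbf x)}{B-s_j}\ \ge\ \frac{\beta}{B-s_j-d_j(\mathbf x)} . \tag{1}$$
The inequality follows from $s_j+d_j\le M$ on cross-multiplying. Two categories can be compared by the identity
$$(B-s_J)(c_J-c_K)=d_J-d_K-c_K\,(s_K-s_J). \tag{2}$$
Comparisons of this kind are standard (Huang et al., 1995; Georgiopoulos et al., 1996). Note that if $\mathbf x\in R_K$ and $c_J(\mathbf x)<c_K(\mathbf x)$, then (1) gives $s_J+d_J(\mathbf x)<s_K\le r$, so $J$ automatically accepts $\mathbf x$.

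In ARTMAP, each new ART$_a$ category is linked to the ART$_b$ category that is active when it is created. In a *target-first* trial, ART$_b$ chooses its winner as above. In an *input-first* trial, the predicted ART$_b$ category, if there is one, is tested first and is kept if it accepts the target. When the prediction differs from the active ART$_b$ category, match tracking raises the ART$_a$ vigilance from its baseline $\overline{\rho_a}>0$ to just above the current match, and ART$_a$ searches again.

## 3 The Match Tracking Anomaly (MTA)

A trial ends in the *MTA* if the prototype of the selected ART$_a$ category equals the coded input, but its link points to an ART$_b$ category other than the active one. In such a trial ART$_a$ and the links are left unchanged. Our results hold whether or not ART$_b$ learns in it.

All training sets are *non-contradictory*, meaning that equal inputs have equal targets. An ART$_a$ category whose box is the single point $\mathbf a$ was seeded by $\mathbf a$. It is therefore linked to a category $K$ that has learned the target $\mathbf x$ of $\mathbf a$, and $\mathbf x\in R_K$ from then on. The anomaly thus requires some other category to win $\mathbf x$ later. Following Bartfai, we speak of *MTA-S* if the box of that category already contains $\mathbf x$, and of *MTA-β* if it does not. Ties between two containing boxes count as *MTA-S*.

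We call the inputs of a training set *separated* if the inputs of any two different pairs match each other by less than $\overline{\rho_a}$. Distinct inputs are always separated when $\overline{\rho_a}=1$. A separated input makes no prediction on its first presentation, and it receives a category that no other input ever joins. A later target-first trial of that pair ends in the *MTA* exactly when the ART$_b$ winner differs from the winner in its first trial.

## 4 Conditions for the Match Tracking Anomaly

In sections 4.1 and 4.2 the targets are binary and every trial is target-first. Sizes and distances are then integers, so acceptance means $s_j+d_j\le q$, where $q=\lfloor r\rfloor\le M-1$.

### 4.1 Conditions under which MTA will *never* arise

**Theorem 1** *Let the targets be binary and let every trial be target-first.*

1. *If $\beta(q-1)\le M-q$, then MTA-β never arises.*
2. *If $q\le1$, that is, if $\rho>1-2/M$, then the MTA never arises.*

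**Proof:** Suppose that $\mathbf x\in R_K$ is won by a category $L$ with $d_L(\mathbf x)\ge1$. Then
$$\frac{\beta+1}{B}\le c_L(\mathbf x)\le c_K(\mathbf x)\le\frac{\beta}{B-q}, \tag{3}$$
and the inequality between the outer terms is equivalent to $\beta(q-1)\ge M-q$.

For part 1, only the case of equality remains. Let $K$ be the linked category. Equality implies that $q\ge2$, that $R_L$ is a single point at distance 1 from $\mathbf x$, and that $L$ is older than $K$. The seed of $K$ was rejected by $L$. It is therefore at distance at least $q+1$ from $R_L$, and at least $q$ from $\mathbf x$. Hence $K$ already existed in the trial that created the link, and at that time $s_K+d_K(\mathbf x)\ge q$. By (1), its cost was at least $\beta/(B-q)=c_L(\mathbf x)$. The older category $L$ accepted $\mathbf x$, so $K$ could not have won that trial. This is a contradiction.

For part 2, (3) is impossible when $q\le1$, so a target lying in some box is always won by a box that contains it. A box of size at most 1 contains no binary point other than those it has learned. By induction on the trials, each learned target lies in exactly one box, and that box always wins it. □

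### 4.2 Conditions under which MTA *can* arise

Both bounds in theorem 1 are exact.

**Theorem 2** *Let $q\ge2$, that is, $\rho\le1-2/M$. For every $\beta>0$ and every $\overline{\rho_a}\in(0,1]$, some non-contradictory binary sequence of target-first trials, with inputs of suitable dimension, ends in the MTA. It can be chosen to be MTA-β if $\beta(q-1)>M-q$, and MTA-S otherwise.*

**Proof:** One pair, the *victim*, is presented twice, and every other pair once. Give the victim the all-ones input and the other pairs distinct unit vectors, in a dimension exceeding $1/\overline{\rho_a}$. The victim then has an ART$_a$ category to itself, so it suffices to change the winner of its target. We use only the first $q+1$ target coordinates and set the rest to 0.

*Case 1: $\beta(q-1)>M-q$.* We adapt Bartfai's four-step sequence. Present
$$0^{q+1},\quad 1^q0,\quad 0^q1,\quad 0^{q+1}.$$
The first two targets form a category of size $q$. This rejects the third, which seeds a second category. In the last trial the two costs are $\beta/(B-q)$ and $(\beta+1)/B$, and the second is smaller. This is *MTA-β*.

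*Case 2: $\beta(q-1)\le M-q$.* Present the sequence in table 1.

| Step | Target | Winner | $R_1$ afterwards | $R_2$ afterwards |
|---|---|---|---|---|
| 1 | $00;\mathbf 0$ | 1 | $00;\mathbf 0$ | unused |
| 2 | $11;\mathbf 1$ | 2 | $00;\mathbf 0$ | $11;\mathbf 1$ |
| 3 | $11;\mathbf 1-\mathbf e_i$ for $i=1,\dots,q-1$ | 2 | $00;\mathbf 0$ | $11;\ast$ |
| 4 | $11;\mathbf 0$ (victim) | 2 | $00;\mathbf 0$ | $11;\ast$ |
| 5 | $10;\mathbf 0$ | 1 | ${\ast}0;\mathbf 0$ | $11;\ast$ |
| 6 | $01;\mathbf 0$ | 1 | ${\ast}{\ast};\mathbf 0$ | $11;\ast$ |
| 7 | $10;\mathbf 1$ | 2 | ${\ast}{\ast};\mathbf 0$ | $1{\ast};\ast$ |
| 8 | $11;\mathbf 0$ (victim) | 1 | ${\ast}{\ast};\mathbf 0$ | $1{\ast};\ast$ |

Table 1: A sequence that ends in *MTA-S*. Each target is written as two bits followed by a block of $q-1$ bits. A star marks an unconstrained bit or block.

In steps 2 and 7, category 1 rejects the target because $s_1+d_1=q+1$. In step 3,
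$$T_2=\frac{M-i}{B-i+1}>\frac{M-q}{B}=T_1 .$$
In step 4, $c_2<\beta/(B-q)\le(\beta+1)/B<c_1$. In steps 5 and 6 both distances are 1, and in step 8 both are 0. In each of these three steps $s_1\le s_2$, so category 1 wins. Every listed winner accepts, since no size exceeds $q$. □

The threshold $(M-q)/(q-1)$ is smallest at $q=M-1$, where it equals $1/(M-2)$. Bartfai's limit is therefore the true minimum over all vigilance levels.

### 4.3 Conditions under which MTA *must* arise

Let $U\subset(0,1)^M$ be open and connected. Let $\mu$ be a probability distribution with a bounded density $f$ that vanishes outside $U$ and is bounded away from zero on each compact subset of $U$. Write $\Delta$ for the size of the smallest box containing $U$. For the uniform distribution on the cube, $\Delta=M$.

Draw targets $\mathbf x_1,\mathbf x_2,\dots$ independently from $\mu$. The $n$th training set pairs $\mathbf x_1,\dots,\mathbf x_n$ with any separated inputs. The first epoch presents these pairs in that order. Training then continues on the same pairs, in any order and with any timing.

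Boxes only grow, and their faces lie at coordinates of the $n$ targets, so the weights change only finitely often. We call a pair *permanently anomalous* if, with the final weights, every target-first presentation of it ends in the *MTA*. Let $A_n$ be the least number of such pairs over all ways of continuing after the first epoch.

**Theorem 3** *In this setting, let $M\ge1$ and $\beta>0$ be arbitrary. With probability one:*

1. *if $\rho=1$ or $\rho\le1-\Delta/M$, the MTA never arises;*
2. *if $1-\Delta/M<\rho<1$, then $A_n\to\infty$ as $n\to\infty$.*

Part 1 is immediate. If $\rho=1$, a target is accepted only by the category it seeded. If $r\ge\Delta$, the first category accepts every target. For the rest of this section we assume $0<r<\Delta$.

We first reduce part 2 to finding a configuration that later learning cannot undo. If such configurations stopped appearing, two neighbouring categories would have to share a flat boundary that no target ever crosses, and their sizes would have to tend to the same limit. We show that random targets almost surely upset this balance, whether the two boxes overlap or merely touch.

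#### 4.3.1 Reduction to conflicts

Run ART$_b$ alone on the infinite sequence, and let $R_j(t)$ and $s_j(t)$ describe it after $t$ trials. The *label* of $\mathbf x_i$ is the category that learns it. By section 3, the first $n$ trials of this run are exactly what ART$_b$ does in the first epoch of the $n$th training set.

Two targets form a *conflict* if they have different labels $J$ and $K$, and both lie in $R_J(t)\cap R_K(t)$ for some $t$.

**Lemma 1** *If a conflict has formed by the end of the first epoch, then at least one of its two pairs is permanently anomalous, however training continues.*

**Proof:** Both targets remain in both boxes. By (1), the final cost of $J$ is the same for the two targets, and so is that of $K$. One category, say $J$, is therefore preferred to the other for both targets, by cost or by age. The target labelled $K$ is then not won by $K$. □

**Proposition 1** *With probability one, for every $m$ there is a conflict between two targets whose indices exceed $m$.*

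The proposition gives infinitely many disjoint conflicts. Any $k$ of them have formed by some finite time, after which $A_n\ge k$ by lemma 1. It remains to prove the proposition.

#### 4.3.2 Two sampling lemmas

**Lemma 2** *Let $C=2M\sup f$. For every box $R$ and every interval $\Lambda\subset(0,\infty)$, the points whose distance from $R$ lies in $\Lambda$ have $\mu$-measure at most $C$ times the length of $\Lambda$.*

**Proof:** Each such point lies beyond one of the $2M$ faces of $R$. Beyond a given face, the distance has slope 1 along the outward normal. Apply Fubini's theorem to each face and add the results. □

A *test* is a sequence of sets $G_t$ such that membership of $\mathbf x$ in $G_t$ is a Borel condition on $(\mathbf x,\mathbf x_1,\dots,\mathbf x_t)$. It is *hit* at time $t$ if $\mathbf x_{t+1}\in G_t$.

**Lemma 3** *Given countably many tests, with probability one each of them is hit infinitely often if and only if $\sum_t\mu(G_t)=\infty$. In particular, if a test $S$ in the family is hit infinitely often, then so is every test $G$ in the family with $\mu(G_t)\ge c\,\mu(S_t)$ for some $c>0$ and all large $t$.*

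**Proof:** Lévy's conditional Borel–Cantelli lemma (Williams, 1991, section 12.15) states that, for events $E_t$ adapted to a filtration $\mathcal F_t$, almost surely infinitely many $E_t$ occur exactly when $\sum_tP(E_{t+1}\mid\mathcal F_t)=\infty$. Apply it to each test. □

Every test below is given by a fixed formula in the history of the run and finitely many integer or rational parameters. These parameters are category numbers, times, an axis and its direction, corners of boxes, and thresholds. All the tests thus belong to one countable family fixed in advance. *We may therefore choose their parameters after looking at the whole run.*

We discard the null set on which lemma 3 fails for this family. We also discard the null set on which some target lies outside $U$, or some non-trivial integer combination of target coordinates equals $0$ or $2r$. One more null set is discarded in step 2 of section 4.3.6. On the remaining runs, every non-empty open subset of $U$ receives infinitely many targets. Moreover, no two targets share a coordinate, and no two categories have the same positive size.

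Fix such a run, and **suppose that there is no conflict among the targets with indices above $m$**. We derive a contradiction.

#### 4.3.3 Proof that the number of categories is finite

Suppose that there are infinitely many seeds. Choose $\delta\in(0,r)$ so small that
$$\frac{\beta+\delta}{B-\delta}<\frac{\beta}{B-r+\delta}. \tag{4}$$
Take a rational box $P$ of size at most $\delta$ whose interior contains an accumulation point of the seeds, and a rational cube $Q\subset P\cap U$. Divide $Q$ into $3^M$ equal cubes, and let $Q^-,Q^0,Q^+$ be the lowest, the central and the highest. By three successive applications of lemma 3, it happens infinitely often that a seed in $P$ is immediately followed by targets in $Q^-$, $Q^+$ and $Q^0$.

The new category wins all three of these targets. Indeed, while its box lies in $P$, it accepts each of them at a cost no greater than the left side of (4). Every older category $K$ rejected the seed, so $s_K+d_K>r-\delta$ at these targets. By (1), its cost exceeds the right side of (4).

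Each such episode therefore produces a new category whose box contains $Q^0$ and which labels a target in $Q^0$. Two episodes after time $m$ give a conflict. Hence there are only finitely many categories.

#### 4.3.4 The boundary between two categories

The faces of each $R_j(t)$ converge to those of a closed box $R_j^\infty$. The hyperplanes through these limiting faces cut space into finitely many open *cells*. A cell that meets $R_j^\infty$ lies in its interior. Each hyperplane contains at most one target, so after increasing $m$ we may assume that all targets after time $m$ lie in cells.

Two such targets in the same cell have the same label, since otherwise they would form a conflict. Thus every cell meeting $U$ has a label, and lies in the limiting box of that label. These labels are not all equal, for then one box would contain $U$, contrary to $r<\Delta$.

A connected open set stays connected when finitely many affine subspaces of codimension two are removed. Hence some point $\mathbf p\in U$ lies on just one of the hyperplanes and between cells with different labels $J$ and $K$. Write the hyperplane as $x^1=\theta$, where $x^1$ is the first coordinate, with $J$ below and $K$ above. Choose a closed rational box $W=I\times F\subset U$, with $I$ an interval, that has $\mathbf p$ in its interior and meets no other hyperplane. Then:

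> **(P)** After time $m$, every target in $W$ has either label $J$ and $x^1<\theta$, or label $K$ and $x^1>\theta$.

In particular, if one of $J,K$ accepts such a target and has strictly lower cost than the other, it is the winner.

Let $u_t$ be the upper end of $R_J(t)$ in the first coordinate, and $l_t$ the lower end of $R_K(t)$. For all large $t$,
$$d_J(\mathbf x)=(x^1-u_t)^+,\qquad d_K(\mathbf x)=(l_t-x^1)^+\qquad(\mathbf x\in W). \tag{5}$$
Put $D_t=s_K(t)-s_J(t)$, which is non-zero for large $t$.

We claim that $D_t\to0$. Suppose its limit were positive, and take a small closed cube in $W$ above the hyperplane and close to $\mathbf p$. For large $t$, its points have $d_K=0$ and $d_J<(\beta/B)D_t\le c_KD_t$. By (2), $J$ wins the targets that fall there, contrary to (P). A negative limit is excluded in the same way. So the two sizes have a common limit $s^*\le r<M$, and we put
$$\kappa=\frac{\beta}{B-s^*}\in(0,1).$$

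Finally, $\lim u_t\ge\theta\ge\lim l_t$. If both inequalities were strict, both cells would lie in both limiting boxes, which would give a conflict. After a reflection if necessary, $u_t\uparrow\theta$. The boxes then *overlap* if $\lim l_t<\theta$, and *touch* if $\lim l_t=\theta$.

From now on, all times are understood to be sufficiently large.

#### 4.3.5 Proof for overlapping boxes

A fixed rational cube in $W$, just below the hyperplane, eventually lies in both boxes. If $D_t<0$ infinitely often, lemma 3 places targets in this cube at infinitely many such times. Category $K$ wins them, contrary to (P). So $D_t>0$ eventually.

It follows that $s_J(t)<s^*$, so $R_J$ changes infinitely often. Since $D_t$ stays positive, each change is caused by a target in the shell
$$S_t=\{\mathbf x:0<d_J(\mathbf x)<D_t\},$$
which has measure at most $CD_t$.

Let $h_t$ be the least first coordinate of a target in $W$ with label $K$ and index in $(m,t]$. By (P), $h_t>\theta\ge u_t$. Define
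$$\zeta_t=(h_t-u_t)/D_t>0 .$$
While $R_J$ is unchanged, $\zeta_t$ cannot increase.

Let $\gamma$ be rational or $+\infty$, and suppose that $\zeta_t<\gamma$ infinitely often. The inequality persists until the next change of $R_J$. Hence $S_t$ is hit infinitely often at times when $\zeta_t<\gamma$. For any rational interval $\Lambda\subset(0,1)$, the slab
$$\{\mathbf x\in W:\ x^1=u_t+\lambda D_t\text{ for some }\lambda\in\Lambda\}$$
has measure at least a constant times $D_t$. By lemma 3, it too is hit infinitely often at times when $\zeta_t<\gamma$.

The slab lies in $R_K(t)$, where $c_K\to\kappa$. By (2) and (5), its targets go to $K$ if the closure of $\Lambda$ lies above $\kappa$, and to $J$ if it lies below $\kappa$. We use this three times.

1. Take $\gamma=\infty$ and $\Lambda$ slightly above $\kappa$. A hit is labelled $K$ and changes no box, so $\zeta_{t+1}\le\lambda$. Hence $\liminf\zeta_t\le\kappa$.

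2. For small $\eta>0$, take $\gamma\in(\kappa,\kappa+\eta)$ and $\Lambda$ with closure in $(\kappa-\eta,\kappa)$. A hit is learned by $J$, so
$$\zeta_{t+1}=\frac{\zeta_t-\lambda}{1-\lambda}\le\frac{2\eta}{1-\kappa}.$$
Hence $\liminf\zeta_t=0$.

3. Take $\gamma\in(0,\kappa/2)$ and $\Lambda$ with closure in $(\kappa/2,\kappa)$. A hit is labelled $J$, although $\lambda>\zeta_t$ and so $x^1>h_t>\theta$.

The last conclusion contradicts (P).

#### 4.3.6 Proof for touching boxes

Here the *gap* $w_t=l_t-u_t$ tends to zero. It is positive, because $u_t$ and $l_t$ are coordinates of different targets. Put $\xi_t=D_t/w_t$. We show that $\xi_t$ is bounded, then that vigilance is infinitely often irrelevant in the gap, and finally that these two facts are incompatible.

*Step 1: $\xi_t$ is bounded.* Fix a rational $A>4/\kappa$, and suppose that $|\xi_t|>A$ infinitely often. Since $w_t$ never increases, this inequality persists until the next decrease of $|D_t|$. There are infinitely many decreases, because $0\ne D_t\to0$. Each is caused by a target at a distance in $(0,2|D_t|)$ from one of the two boxes. By lemma 2, these points have measure at most $4C|D_t|$.

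Compare them with the points of $W$ whose distance from the smaller box lies between $w_t$ and $w_t+|D_t|/A$. This slab has measure at least a constant times $|D_t|$. By lemma 3, it is hit infinitely often at times when $|\xi_t|>A$. Such a target lies in the larger box, strictly on that box's side of $\theta$. Its distance from the smaller box is less than $2|D_t|/A<\kappa|D_t|/2$. By (2) the smaller box wins it, contrary to (P). Hence eventually
$$|D_t|\le Aw_t. \tag{6}$$

Say that a target is at *position* $\lambda\in(0,1)$ if it lies in $W$ and $x^1=u_t+\lambda w_t$. From (6) we obtain the following principle.

> **(Q)** Suppose that a condition on $R_J(t)$ and $R_K(t)$, with rational parameters, holds infinitely often. Then for any rational interval $\Lambda\subset(0,1)$, it happens infinitely often that the condition holds and the next target is at a position in $\Lambda$.

Indeed, the condition persists until one of the two boxes changes, and such changes never cease because $0<w_t\to0$. Each is caused by a target at a positive distance of at most $|D_t|+|D_{t+1}|\le2Aw_t$ from the box concerned. These points have measure at most $4ACw_t$, whereas the positions in $\Lambda$ have measure at least a constant times $w_t$. Lemma 3 now gives (Q).

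*Step 2: vigilance is infinitely often irrelevant.* Define
$$Y_t=2r-s_J(t)-s_K(t)-w_t .$$
When $J$ learns $\mathbf x$, this quantity falls by $d_J(\mathbf x)-(x^1-u_t)^+$. That is the distance from $\mathbf x$ to the box obtained by extending $R_J$ up to $x^1=1$. The same holds for $K$, with its box extended down to $x^1=0$. Thus $Y_t$ is non-increasing, and by (5) it is unchanged by targets in $W$. Its limit is $2(r-s^*)\ge0$, and $Y_t\neq0$ by section 4.3.2. So $Y_t>0$.

We first exclude the possibility that $w_t/Y_t\to\infty$. For this we briefly return to the random run, treating $J,K,W$ and a time $t_1$ as fixed parameters. There is a constant $c_0>0$, depending only on $W$ and $f$, such that the positions in $(1/3,2/3)$ have measure at least $c_0w_t$ whenever $[u_t,l_t]\subset I$. Call a time $t$ *regular* if:

- both categories exist, (5) holds, and $u_t,l_t\in I$;
- $0<24\,CY_t\le c_0w_t$;
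- $\mathbf x_t$ lies outside $W$, or has label $J$ or $K$.

For $t\ge t_1$, let $V_t=\sqrt{w_t/Y_t}$ if all times in $[t_1,t]$ are regular, and $V_t=0$ otherwise.

Suppose that $V_t>0$. A target at a position in $(1/3,2/3)$ gives $V_{t+1}\le\sqrt{2/3}\,V_t\le\frac56V_t$. Any other target that leaves $Y_t$ unchanged gives $V_{t+1}\le V_t$. If $Y_t$ falls by $y\in(0,Y_t)$, then $V_{t+1}\le(1-y/Y_t)^{-1/2}V_t$, and a larger fall gives $V_{t+1}=0$. By lemma 2, applied to the two extended boxes, the fall has conditional density at most $2C$ on $(0,\infty)$. Therefore
$$\frac{E(V_{t+1}\mid\mathbf x_1,\dots,\mathbf x_t)}{V_t}\le1-\frac{c_0w_t}{6}+2C\int_0^{Y_t}\frac{dy}{\sqrt{1-y/Y_t}}=1-\frac{c_0w_t}{6}+4CY_t\le1 .$$
Conditionally on the first $t_1$ targets, $V_t$ is a non-negative supermartingale, and so it is almost surely bounded. There are countably many choices of parameters. The union of their exceptional sets is the last null set announced in section 4.3.2.

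If $w_t/Y_t\to\infty$ on our fixed run, then all large times are regular, and $V_t\to\infty$ for a suitable $t_1$. Hence $v=\liminf w_t/Y_t$ is finite.

For any rational $\gamma>v$, apply (Q) to the condition $w_t/Y_t<\gamma$ with $\Lambda=(1/3,2/3)$. Each hit leaves $Y_t$ unchanged and multiplies $w_t$ by at most $2/3$. Thus $v\le\frac23v$, which means $v=0$.

Call a time *free* if $Y_t>(A+1)w_t$. We have shown that there are infinitely many free times. At a free time, (6) gives
$$r-\max(s_J,s_K)=\tfrac12\,(Y_t+w_t-|D_t|)>w_t ,$$
so both categories accept a target at any position. After such a target, the next time is again free.

*Step 3: the contradiction.* Let $Z\le A$ be the upper limit of $|\xi_t|$ over free times. A reflection exchanges $J$ and $K$ and changes the sign of $\xi_t$. We may therefore assume that $Z$ is also the upper limit of $\xi_t$ over free times.

Consider a target at position $\lambda$ at a free time. It has $d_J=\lambda w_t$ and $d_K=(1-\lambda)w_t$. By (2) and the learning rule,
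$$2\lambda-1<c_K\xi_t\ \Longrightarrow\ J\text{ wins, and }\ \xi_{t+1}-1=\frac{\xi_t-1}{1-\lambda}, \tag{7}$$
$$2\lambda-1>c_K\xi_t\ \Longrightarrow\ K\text{ wins, and }\ \xi_{t+1}+1=\frac{\xi_t+1}{\lambda}. \tag{8}$$
Here $c_K\to\kappa$, uniformly in $\lambda$. We apply (Q) to the condition "$t$ is free and $\xi_t>\gamma$", where $\gamma$ is a rational number just below $Z$.

*Case 1: $Z>1$.* Take $\gamma>1$ and $\Lambda=(1/4,1/3)$. Then (7) applies and gives $Z-1\ge\frac43(\gamma-1)$. This is false when $\gamma$ is close to $Z$.

*Case 2: $0\le Z\le1$.* Take $\gamma>-1$ and $\Lambda=(\lambda_1,\lambda_2)$ with $(1+\kappa)/2<\lambda_1<\lambda_2<1$, which is possible because $\kappa<1$. At free times $c_K\xi_t\le\kappa+o(1)<2\lambda_1-1$. So (8) applies and gives $Z+1\ge(\gamma+1)/\lambda_2$. This too is false when $\gamma$ is close to $Z$.

The boxes can thus neither overlap nor touch, and the supposition made in section 4.3.2 is impossible. This proves proposition 1, and with it theorem 3. □

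### 4.4 Random targets in the binary network

The *thermometer code* of resolution $N$ replaces each coordinate $x$ by $\lfloor Nx\rfloor$ ones followed by zeros, using $N$ bits in all.

**Corollary 1** *Assume the hypotheses of part 2 of theorem 3. Present the thermometer codes of the targets to a binary ARTMAP network with separated inputs, ART$_b$ vigilance $\rho$ and ART$_b$ choice parameter $N\beta$. Then, for every $k$, the probability that $A_n\ge k$ tends to 1 as $\min(n,N)\to\infty$.*

**Proof:** The binary module makes the same choices as the fuzzy module with parameter $\beta$ on the rounded targets $\lfloor N\mathbf x_i\rfloor/N$, because all norms are multiplied by $N$.

For each $t$, the first $t$ choices of the fuzzy module are determined by the signs of finitely many polynomials in the target coordinates. These express the order of the coordinates, the vigilance tests and the comparisons of costs. Almost surely, each polynomial is either identically zero or non-zero at the sample. Rounding at a sufficiently high resolution therefore preserves the first $t$ labels. Since rounding is monotone, it also preserves membership of boxes.

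By proposition 1, $k$ disjoint conflicts have almost surely formed by some finite time. They survive rounding for all large $N$, and lemma 1 applies. □

## 5 Discussion

The threshold of theorem 1 helps to explain one of Bartfai's observations. In his experiment with $M=16$ and $\rho_b=0.1$, raising $\beta$ to $0.1$ produced no additional anomalies, although $0.1>1/(M-2)$. Here $q=14$, and the threshold is $2/13\approx0.154$. Inequality (3) uses only the constant norm of the binary targets, so it covers his coding too. It shows that *MTA-β* was impossible at $\beta=0.1$.

The hypotheses of theorem 3 cannot simply be omitted.

1. Some condition on ART$_a$ is needed. If the two modules have equal parameters and each input equals its target, they make identical choices, and no prediction is ever wrong.

2. Some condition on the domain is needed. If $U$ consists of two small cubes, each of size at most $r$ and more than $r$ apart, then each receives one category and no target changes its winner.

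3. Target-first trials are needed. With fast learning, the linked category contains the target and accepts it when primed. Bartfai's argument for the safety of input-first timing thus also applies to Fuzzy ARTMAP.

This last protection depends on fast learning. Suppose that new categories are committed at once, but existing prototypes move only a fraction $\alpha\in(0,1)$ of the way to $\mathbf X\wedge\mathbf z_j$. Take $M=1$, $\rho<1$, separated inputs, and $\varepsilon=\min\{\rho,(1-\alpha)r\}$. The targets $\rho$, $1$ and $\rho-\varepsilon$ are all accepted by the first category, whose box becomes $[\rho-\alpha\varepsilon,\ \rho+\alpha r]$. When the second pair returns, $s+d=r+\alpha\varepsilon>r$. The predicted category rejects the target, and the *MTA* arises even if the input comes first.

## 6 Conclusion

We have studied the anomaly under fast learning and the search conventions of section 2. For binary targets presented first, it is possible exactly when $\rho_b\le1-2/M$, and its $\beta$-dependent form is possible exactly when $\beta(q-1)>M-q$. For separated inputs and the continuous target distributions of section 4.3, a zero–one law holds:

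> *Unless $\rho_b=1$ or one category can hold all the targets, the number of permanently anomalous pairs almost surely grows without bound as the training set grows, for every positive choice parameter.*

Our proof gives no rate of growth. It remains open whether the anomalous pairs make up a positive fraction of the training set, and what replaces theorem 3 when inputs share ART$_a$ categories.
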